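\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\eps}{\epsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{An Optimal First-Order Method for Free Material Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum-cost free material design problem asks for the cheapest elastic body that is stiff enough under each of $L$ loads. Ko\v{c}vara, Nesterov and Xia solve it without inverting the stiffness matrix. Their duality gap after $t$ iterations is $\mathcal O(1/\sqrt t)$, with a constant that depends on the mesh, on $L$, and on an artificial bound for the dual variables. We give an inverse-free method which, from a Slater point, produces exactly feasible designs with gap $\mathcal O(\ln(2L)/t^2)$ for the same saddle function and with no bound on the dual variables. The number of iterations for a given relative accuracy does not depend on the mesh. We also treat materials with no positive lower bound on their eigenvalues. Finally, we prove a lower bound for all deterministic methods that access the strain matrix through products with vectors. It matches our method in the accuracy, the condition number and the material bounds simultaneously, up to a factor $\mathcal O(\sqrt{\ln(2L)})$.
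\end{abstract}

\textbf{keywords} free material optimization, first-order method, saddle-point, acceleration, multiple loads, lower complexity bound.

\textbf{AMS} 90C25, 90C06, 90C47, 90C60, 90C90

\section{Introduction}

In \textit{Free Material Optimization (FMO)} the unknown is the elasticity tensor itself, which may change from point to point of the body. The model goes back to \cite{BGHPT,Ringertz}. We use the finite element version studied by Ko\v{c}vara, Nesterov and Xia \cite{KNX}.

The body has $m$ elements with $n_g$ integration points each, and $N$ degrees of freedom. The matrix $B_{i,l}\in\R^{k\times N}$ maps displacements to the strain at point $l$ of element $i$, where $k=3$ in the plane and $k=6$ in space. Stacking all $B_{i,l}$ gives the \textit{strain matrix} $B$. A \textit{design} is a tuple $E=(E_1,\dots,E_m)$ in $Q=Q_1\times\dots\times Q_m$, where
$$
Q_i=\{U=U^T\in\R^{k\times k}:\ U\succeq rI,\ \ \rho_l^{(i)}\le\tr U\le\rho_u^{(i)}\}.
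$$
Its cost is $\tr E=\sum_i\tr E_i$. In matrix products, $E$ stands for the block diagonal matrix with $n_g$ copies of each $E_i$. Thus the \textit{stiffness matrix} is $A(E)=B^TEB$. We write $\|y\|_M^2=\la My,y\ra$. The \textit{compliance} under a load $f_j\ne0$ is
$$
c_j(E)=\sup_y\big\{2\la f_j,y\ra-\|y\|^2_{A(E)}\big\},
$$
which is $\la A(E)^{-1}f_j,f_j\ra$ when $A(E)$ is invertible. The minimum-cost problem is
\begin{equation}\label{P}
F^*=\min\{\tr E:\ E\in Q,\ \ c_j(E)\le\gamma,\ j=1,\dots,L\}.
\end{equation}
We assume that it is feasible and that $K=B^TB$ is positive definite. Unless stated otherwise, $r>0$. With $\rho=\max_i\rho_u^{(i)}$ we have $rK\preceq A(E)\preceq\rho K$ on $Q$. An \textit{$\eps$-solution} is a design with
$$
\tr E\le(1+\eps)F^*,\qquad c_j(E)\le(1+\eps)\gamma,\quad j=1,\dots,L.
$$
We measure work in \textit{passes}. A pass multiplies $B$ or $B^T$ by at most $L$ vectors. We suppose that an interval $[\underline\lambda,\overline\lambda]\subset(0,\infty)$ containing the spectrum of $K$ is known, and put $\kappa=(\overline\lambda/\underline\lambda)^{1/2}>1$.

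Most solvers for FMO are of second order. Zowe et al.\ \cite{ZKB} use penalty/barrier and interior-point methods. Stingl et al.\ \cite{SKL} solve a sequence of semidefinite programs. Weldeyesus and Stolpe \cite{WS} develop a primal-dual interior-point method. For the related variable thickness sheet, Brune and Ko\v{c}vara \cite{BK} combine barrier methods with multigrid. These methods solve large linear systems that change with the design.

The work closest to ours is \cite{KNX}. It applies dual averaging \cite{Nes09} to the saddle function
\begin{equation}\label{F}
F(E,x)=\tr E+2\sum_{j=1}^L\big[\la f_j,x_j\ra-\sqrt\gamma\,\|x_j\|_{A(E)}\big]
\end{equation}
under an added restriction $\|x_j\|\le\eta$. An iteration takes a fixed number of passes, and the main result bounds the duality gap of the restricted problem by
\begin{equation}\label{old}
\frac{0.37+\sqrt{2t+1}}{t+1}\Big[(\rho-kr)\sqrt{m^2k+\tfrac{\gamma}{r}mL^2\|B\|^2\eta^2}
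+2\sqrt L\,\eta\big(\|f\|+\sqrt{\gamma L(\rho-kr+r)}\,\|B\|\big)\Big].
\end{equation}
The order $1/\sqrt t$ is optimal for black-box subgradient schemes.

Faster rates are known in neighbouring settings. Nishioka and Kanno \cite{NK} obtain $\mathcal O(t^{-1}\ln t)$ for worst-case compliance of trusses. Zhang and Lan \cite{ZL} solve convex problems with smooth constraints in $\mathcal O(\eps^{-1/2})$ gradient evaluations. For \eqref{P}, both approaches need $A(E)^{-1}f_j$ in every iteration, and their constants involve a Euclidean distance between designs, which can grow like $\sqrt m$. For a smooth objective under linear equations, Zhu et al.\ \cite{ZCZW} prove upper and lower bounds of order $\kappa\eps^{-1/2}$ up to logarithms; see also \cite{CSR}. The stress formulation of \eqref{P} has this form once the multipliers of the compliance constraints are fixed. The exponent $1/2$ alone is therefore to be expected. However, these results do not give a mesh-independent bound with unknown multipliers for many loads, and their hard instances are not design problems.

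In this paper we determine the complexity of \eqref{P}. Theorem~\ref{thm:gap} replaces \eqref{old} by
$$
260\,\Lambda\,\frac{\rho}{r}\,\frac{\ln(66L)}{t^2},
$$
where $\Lambda$ is the cost of a Slater point divided by its margin. This holds for every $\eta$, including $\eta=\infty$, and the design is feasible. An iteration takes $4\lceil\kappa\rceil$ passes. Now let $r\ge0$, and let $v$ be the optimal cost per element, up to a constant factor. For a common upper trace bound and $\Lambda=\mathcal O(F^*)$, Theorems~\ref{thm:eps} and~\ref{thm:low} show that the number of passes needed for an $\eps$-solution is of order
$$
\kappa\sqrt{\frac{\rho}{\eps\,(r+\eps v)}},
$$
up to a factor $\sqrt{\ln(2L)}$. The lower bound concerns deterministic methods and, like the analysis in \cite{KNX}, general matrices $B$. Unlike \cite{KNX}, our method needs spectral bounds or a preconditioner for $K$, and each iteration contains a problem in $L$ variables. We bound the cost of that problem too. We report no numerical experiments.

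Several ingredients are borrowed. Splitting off a homogeneous reference material is the idea of Hashin and Shtrikman \cite{HS}. Elementwise elimination of $E$ is standard in stress-based design \cite{CL}. The growing steps follow Chambolle and Pock \cite{CP}, the predictor and corrector follow the prox-method \cite{Nem04}, and a fixed Chebyshev preconditioner is used as in \cite{SCKR}. Weighting proximal terms by multipliers is suggested by Sherman's area convexity \cite{Sherman}. Our multiplier rule is of modified barrier type \cite{Polyak}, and its analysis resembles the wealth arguments of \cite{OP}. The device that joins them is to store the weight and the proximal centre of each load as one point of a Lorentz cone. This gives the logarithmic dependence on $L$ and removes the bound $\eta$.

Section~\ref{S:saddle} prepares the saddle-point form. Section~\ref{S:algo} states the algorithm, and Section~\ref{S:sub} solves its subproblem. Section~\ref{S:comp} contains the upper bounds, and Section~\ref{S:low} the lower bound. The Appendix shows how to compute the multipliers.

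\section{Saddle-Point Formulation}\label{S:saddle}

Let $\phi(x)=\min_{E\in Q}F(E,x)$. If $E$ is feasible, the Cauchy--Schwarz inequality shows that every bracket in \eqref{F} is nonpositive. Hence
\begin{equation}\label{weak}
\max_xF(E,x)=\tr E\quad\text{for feasible }E,\qquad \phi(x)\le F^*\quad\text{for all }x.
\end{equation}
We measure infeasibility by
$$
\viol(E)=\max_j\big[\sqrt{c_j(E)/\gamma}-1\big]_+ .
$$
A design $\bar E$ has \textit{margin} $s\ge0$ if $c_j(\bar E)\le\gamma/(1+s)^2$ for all $j$. If $s>0$, we call it a Slater point and put $\Lambda=\tr\bar E/s$.

\begin{lemma}\label{lm:slater}
Let $\bar E$ be a Slater point, and let $E\in Q$ satisfy $\viol(E)\le\nu$. Then $\tilde E=(sE+\nu\bar E)/(s+\nu)$ is feasible, and $F^*\le\tr\tilde E\le\tr E+\Lambda\nu$.
\end{lemma}
\begin{proof}
The function $1/c_j(E)=\min\{\|y\|^2_{A(E)}:\la f_j,y\ra=1\}$ is concave, and hence so is $\sqrt{\gamma/c_j}$. The latter is at least $1-\nu$ at $E$ and at least $1+s$ at $\bar E$. So it is at least $1$ at $\tilde E$. The cost estimate is immediate.
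\end{proof}

Next we split off the material $rI$. Let $e$ be any strain field, not necessarily in the range of $B$, and let $\sigma=(E-rI)e$. Define
\begin{align}
\ell_j(E,e,u)&=\la\sigma,e\ra+2\la f_j-B^T\sigma,u\ra-r\|u\|_K^2-\gamma\label{ell1}\\
&=2\la f_j,u\ra-\|u\|^2_{A(E)}-\gamma+\|e-Bu\|^2_{E-rI}.\label{ell2}
\end{align}
Then $c_j(E)-\gamma=\min_e\max_u\ell_j(E,e,u)$, with the minimum at $e=BA(E)^{-1}f_j$. The point of \eqref{ell1} is that its quadratic part in $u$ does not depend on the design.

\section{The Algorithm}\label{S:algo}

Multiplying all $f_j$ by $a>0$ and $\gamma$ by $a^2$ does not change \eqref{P}, and only rescales $x$ in \eqref{F}. In the algorithm and its analysis we therefore assume
$$
4\rho\gamma=1 .
$$
We use one fixed symmetric matrix $H$ such that $M=H^{-1}$ satisfies
\begin{equation}\label{H}
K\preceq M\preceq2K .
\end{equation}
A polynomial in $K$ will do; see Section~\ref{SS:cost}. The parameters are
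$$
\tau_t=\frac{r(t+3)}4,\qquad S_t=\sum_{l=1}^t\tau_l=\frac{rt(t+7)}8,\qquad \delta_t=\frac1{(t+1)^2}.
$$
For $t\ge1$ they satisfy
\begin{equation}\label{par}
\tau_t\ge r,\qquad \tau_t^2-\frac{r\tau_t}2\le\tau_{t-1}^2,\qquad \sum_{l=1}^t\delta_l\le1,\qquad \prod_{l=1}^t(1-\delta_l)\ge\frac12 .
\end{equation}

Suppose we are given a step $\tau\ge r$ and, for each load, a centre $z_j$ and a displacement $u_j$. Put $q_j=z_j+\tau Bu_j$. For multipliers $\mu\in(0,\infty)^L$, let $E(\mu)$ be the solution, given in Lemma~\ref{lm:sub}, of
\begin{equation}\label{sub}
\min_{E\in Q}\ \tr E+\sum_j\mu_j\big\la(E+(\tau-r)I)^{-1}q_j,q_j\big\ra .
\end{equation}
Only $k\times k$ blocks are inverted here. The following quantities are functions of $\mu$:
\begin{equation}\label{defs}
\begin{aligned}
e_j&=(E(\mu)+(\tau-r)I)^{-1}q_j,&\qquad \sigma_j&=(E(\mu)-rI)e_j,\\
d_j&=\sigma_j-z_j,& \pi_j&=\tau\,\ell_j(E(\mu),e_j,u_j)+\|d_j\|^2 .
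\end{aligned}
\end{equation}
Substituting $\sigma_j=q_j-\tau e_j$ gives
\begin{equation}\label{ident}
d_j=\tau(Bu_j-e_j),\qquad \pi_j=\tau\la q_j,e_j\ra+b_j,
\end{equation}
where $b_j=\tau\big[2\la f_j,u_j\ra-2\la z_j,Bu_j\ra-(r+\tau)\|Bu_j\|^2-\gamma\big]$ does not depend on $\mu$.

For each load the method stores a number $W_j$, a stress field $X_j$ and a displacement $w_j$.

\medskip\noindent\rule{\textwidth}{.4pt}
\begin{description}
\item[\textit{Initialization:}] Choose a cost scale $V>0$ and put $W_0=\rho V/L$. Set $W_j=W_0$, $X_j=0$, $w_j=0$ for $j=1,\dots,L$.
\item[\textit{Iteration}] $t=1,2,\dots$, with $\tau=\tau_t$:
\begin{enumerate}
\item For every $j$, set
$$
z_j=\frac{X_j}{W_j},\qquad \omega_j=\frac{W_j^2-\|X_j\|^2}{W_j},\qquad u_j=w_j+\frac1\tau H\big(f_j-B^T(z_j+rBw_j)\big).
$$
\item Find $\mu\in(0,\infty)^L$ such that
\begin{equation}\label{test}
(1-\delta_t)\,\omega_j\le2\mu_j(5-\pi_j)\le\omega_j,\qquad j=1,\dots,L.
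\end{equation}
Set $E^{(t)}=E(\mu)$ and $x_j^{(t)}=\mu_ju_j$.
\item For every $j$, update
\begin{gather*}
W_j\leftarrow W_j+\mu_j\big(\pi_j+\|\sigma_j\|^2-\|z_j\|^2\big)+\delta_tW_0,\\
X_j\leftarrow X_j+2\mu_jd_j,\qquad w_j\leftarrow u_j-\tau^{-1}HB^Td_j .
\end{gather*}
\end{enumerate}
\item[\textit{Output:}]
$\displaystyle (\hat E^{(t)},\hat x^{(t)})=\frac1{S_t}\sum_{l=1}^t\tau_l\,(E^{(l)},x^{(l)}),\qquad \nu_t=\frac{20\rho}{S_t}\max_j\Big[\ln\frac{3W_j}{2W_0}\Big]_+ .$
\end{description}
\noindent\rule{\textwidth}{.4pt}\medskip

A superscript $(t)$ denotes a value at the end of iteration $t$. The method is well defined by induction. If $W_j>\|X_j\|$ for all $j$, then Step 2 has a solution (Proposition~\ref{prop:mu} in the Appendix), and Step 3 preserves these inequalities (Lemma~\ref{lm:cone}).

\section{Solution to the Subproblem}\label{S:sub}

Problem \eqref{sub} separates over the elements. Let $q_{j,i,l}\in\R^k$ be the block of $q_j$ at point $l$ of element $i$. Take an eigenvalue decomposition
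$$
G_i=\sum_{j,l}\mu_j\,q_{j,i,l}\,q_{j,i,l}^T=P\diag(\lambda)P^T .
$$

\begin{lemma}\label{lm:sub}
A solution of \eqref{sub} is as follows. If $G_i=0$, then $E_i(\mu)=\max\{r,\rho_l^{(i)}/k\}I$. Otherwise
$$
E_i(\mu)=P\diag(\xi)P^T,\qquad \xi_a=r+\big[\vartheta\sqrt{\lambda_a}-\tau\big]_+ .
$$
Here $\vartheta=1$ if this value respects both trace bounds. If it does not, $\vartheta>0$ is chosen so that the violated bound holds with equality.
\end{lemma}
\begin{proof}
The case $G_i=0$ is clear. Otherwise we work in the basis $P$. Replacing a matrix of $Q_i$ by its diagonal keeps it in $Q_i$. It does not increase the objective, since $(D^{-1})_{aa}\ge1/D_{aa}$ for $D\succ0$. It remains to minimize $\sum_a[\xi_a+\lambda_a/(\xi_a+\tau-r)]$ under $\xi_a\ge r$ and the trace bounds.

The stated $\xi$ minimizes $\sum_a[\vartheta^{-2}\xi_a+\lambda_a/(\xi_a+\tau-r)]$ under $\xi_a\ge r$ alone. Its sum is continuous and nondecreasing in $\vartheta$, equals $kr$ for small $\vartheta$, and is unbounded. So the required $\vartheta$ exists, and $\vartheta^{-2}-1$ is a Lagrange multiplier of the correct sign for the trace bounds.
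\end{proof}

The equation for $\vartheta$ is piecewise linear and is solved by sorting. We will use the first-order optimality condition of \eqref{sub}:
\begin{equation}\label{opt}
\sum_j\mu_j\big\la(E-E(\mu))e_j,e_j\big\ra\le\tr E-\tr E(\mu)\qquad\text{for all }E\in Q.
\end{equation}

\section{Complexity of the Algorithm}\label{S:comp}

We first bound the number of iterations, and then the work in each. All constants hidden in $\mathcal O(\cdot)$ in our formal statements are absolute.

\subsection{Iteration Bounds}

The first lemma compares $E(\mu)$ with an arbitrary design. It does not use \eqref{test}.

\begin{lemma}\label{lm:step}
Let $E\in Q$, let $\|y_j\|^2_{A(E)}\le\gamma$, and put $p_j=(E-rI)By_j$. Then $\|p_j\|\le1/2$, and for every $\mu\in(0,\infty)^L$,
$$
\tau\tr E(\mu)+\sum_j\mu_j\big(\pi_j+\|\sigma_j-p_j\|^2-\|z_j-p_j\|^2\big)
\le\tau\Big[\tr E+2\sum_j\la f_j-A(E)y_j,\mu_ju_j\ra\Big].
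$$
\end{lemma}
\begin{proof}
From $(E-rI)^2\preceq\rho E$ we get $\|p_j\|^2\le\rho\gamma=1/4$. Drop the index $j$. By \eqref{ident},
$$
\|d\|^2+\|\sigma-p\|^2-\|z-p\|^2=2\la d,\sigma-p\ra=2\tau\la Bu-e,\sigma-p\ra .
$$
Together with \eqref{ell1}, this gives
$$
\frac{\pi+\|\sigma-p\|^2-\|z-p\|^2}\tau
=2\la f,u\ra-\gamma+\big[2\la p,e\ra-\la\sigma,e\ra\big]-\big[2\la p,Bu\ra+r\|Bu\|^2\big].
$$
Since $\|e-By\|^2_{E-rI}\ge0$, the first bracket is at most $\la(E-E(\mu))e,e\ra+\|By\|^2_{E-rI}$. Since $r\|Bu-By\|^2\ge0$, the second is at least $2\la A(E)y,u\ra-r\|By\|^2$. As $\|y\|^2_{A(E)}\le\gamma$, the right-hand side is at most
$$
\la(E-E(\mu))e,e\ra+2\la f-A(E)y,u\ra .
$$
Multiply by $\tau\mu_j$, sum over $j$, and apply \eqref{opt}.
\end{proof}

Lemma~\ref{lm:step} controls only a weighted sum over the loads, with weights that change in every iteration. The next lemma gives control of each load separately.

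\begin{lemma}\label{lm:cone}
For all $j$ and $t\ge1$,
$$
W_j^{(t)}>\|X_j^{(t)}\|+\delta_tW_0,\qquad \sum_{l=1}^t\pi_j^{(l)}\le10\ln\frac{\sqrt2\,W_j^{(t)}}{W_0}.
$$
\end{lemma}
\begin{proof}
Consider iteration $t$ and drop $j$. By induction $W>\|X\|$, so $\|z\|<1$ and $0<\omega\le W$. Put
$$
\Gamma=W^2-\|X\|^2=W\omega,\qquad \theta=\frac{2\mu(5-\pi)}\omega\in[1-\delta_t,1].
$$
In particular $\pi<5$. Let
$$
a=\pi+\|\sigma\|^2-\|z\|^2=\pi+\|d\|^2+2\la z,d\ra .
$$
Since $a>\pi-5$, we have $W+\mu a>W-\omega/2>0$. Expanding the squares,
$$
(W+\mu a)^2-\|X+2\mu d\|^2=\Gamma+2\mu W\pi+\Big[2\mu W\|d\|^2+\mu^2\big(a^2-4\|d\|^2\big)\Big].
$$
The bracket is nonnegative. Indeed, if $\pi\le4$, then $2\mu\le\omega\le W$, so $2\mu W\ge4\mu^2$. If $\pi>4$, then $a\ge4+\|d\|^2-2\|d\|\ge2\|d\|$. Moreover,
$$
\Gamma+2\mu W\pi=\Gamma\Big(1+\frac{\theta\pi}{5-\pi}\Big)\ge\frac{\theta\,\Gamma}{1-\pi/5}\ge(1-\delta_t)\exp(\pi/5)\,\Gamma>0 .
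$$
Hence $W+\mu a>\|X+2\mu d\|$, which is the first claim. Adding $\delta_tW_0$ to $W+\mu a$ only increases the new value of $\Gamma$. Multiplying over the iterations and using \eqref{par}, we get
$$
(W^{(t)})^2\ge\tfrac12W_0^2\exp\Big(\tfrac15\sum_{l=1}^t\pi^{(l)}\Big),
$$
which is the second claim.
\end{proof}

The sums of the $\pi_j$ in turn bound the compliances.

\begin{lemma}\label{lm:disp}
For all $j$, $t\ge1$ and $y\in\R^N$,
$$
S_t\big(2\la f_j,y\ra-\|y\|^2_{A(\hat E^{(t)})}-\gamma\big)+\tau_t^2\|y-w_j^{(t)}\|_M^2\le\tau_0^2\|y\|_M^2+\sum_{l=1}^t\pi_j^{(l)} .
$$
\end{lemma}
\begin{proof}
Consider iteration $t$ and drop $j$. Write $\ell(\cdot)=\ell_j(E^{(t)},e,\cdot)$, and let $w,w^+$ be the values before and after Step 3. Then $w^+=w+\tau^{-1}Hg$, where $g=f-B^T\sigma-rKw=\frac12\nabla\ell(w)$. We have the identities
\begin{align*}
\ell(y)-\ell(u)&=2\la g,y-u\ra-r\|y-w\|_K^2+r\|u-w\|_K^2,\\
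2\tau\la g,y-u\ra&=\tau^2\big(\|y-w\|_M^2-\|y-w^+\|_M^2-\|u-w\|_M^2+\|u-w^+\|_M^2\big).
\end{align*}
Since $BHB^T\preceq BK^{-1}B^T\preceq I$, we also have $\tau^2\|u-w^+\|_M^2=\la BHB^Td,d\ra\le\|d\|^2$. Now \eqref{H}, \eqref{par} and $\pi=\tau\ell(u)+\|d\|^2$ yield
$$
\tau_t\,\ell(y)\le\pi+\tau_{t-1}^2\|y-w\|_M^2-\tau_t^2\|y-w^+\|_M^2 .
$$
By \eqref{ell2}, $\ell(y)\ge2\la f,y\ra-\|y\|^2_{A(E^{(t)})}-\gamma$. This expression is affine in $E^{(t)}$, so summing over the iterations proves the lemma.
\end{proof}

We can now bound the duality gap.

\begin{theorem}\label{thm:gap}
Let $V>0$ and $t\ge1$.
\begin{enumerate}
\item The design $\hat E^{(t)}\in Q$ satisfies
$$
\tr\hat E^{(t)}-F^*\le\tr\hat E^{(t)}-\phi(\hat x^{(t)})\le\frac{16\rho V}{rt^2},\qquad \viol(\hat E^{(t)})\le\nu_t .
$$
\item For every Slater point $\bar E$, which need not be known to the method,
$$
\nu_t\le\frac{256\rho}{rt^2}\ln\Big(6L\Big(1+\frac{10\Lambda}V\Big)\Big).
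$$
\item If $V=\Lambda$, then $\tilde E^{(t)}=(s\hat E^{(t)}+\nu_t\bar E)/(s+\nu_t)$ is feasible for \eqref{P}, and
$$
0\le\max_{x}F(\tilde E^{(t)},x)-\min_{E\in Q}F(E,\hat x^{(t)})\le260\,\Lambda\,\frac\rho r\,\frac{\ln(66L)}{t^2}.
$$
\end{enumerate}
\end{theorem}
\begin{proof}
We omit the superscript $(t)$. Let $E$ attain $\phi(\hat x)$. Put $y_j=\sqrt\gamma\,\hat x_j/\|\hat x_j\|_{A(E)}$, or $y_j=0$ if $\hat x_j=0$. Then
$$
\tr E+2\sum_j\la f_j-A(E)y_j,\hat x_j\ra=F(E,\hat x)=\phi(\hat x).
$$
Take $p_j$ as in Lemma~\ref{lm:step}. In iteration $l$, the quantity $W_j-\la X_j,p_j\ra$ changes by
$$
\mu_j\big(\pi_j+\|\sigma_j-p_j\|^2-\|z_j-p_j\|^2\big)+\delta_lW_0 .
$$
It starts at $W_0$. It ends at no less than $W_j/2$, because $\|X_j\|<W_j$ and $\|p_j\|\le1/2$. Summing Lemma~\ref{lm:step} over the iterations and using $LW_0=\rho V$, we obtain
\begin{equation}\label{key}
S_t\tr\hat E+\frac12\sum_{j=1}^LW_j\le S_t\,\phi(\hat x)+2\rho V .
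\end{equation}
With \eqref{weak} and $S_t\ge rt^2/8$, this proves the cost bound in item 1.

Next apply Lemma~\ref{lm:disp} with $y=\sqrt{\gamma/c}\,A(\hat E)^{-1}f_j$, where $c=c_j(\hat E)$. Here $\la f_j,y\ra=\sqrt{\gamma c}$, $\|y\|^2_{A(\hat E)}=\gamma$ and $\|y\|_M^2\le2\gamma/r$. Dividing by $2\gamma=1/(2\rho)$ and using Lemma~\ref{lm:cone} and $r\le\rho$, we find
$$
S_t\big(\sqrt{c/\gamma}-1\big)\le\frac{9r}{16}+20\rho\ln\frac{\sqrt2\,W_j}{W_0}\le20\rho\ln\frac{3W_j}{2W_0}.
$$
Thus $\viol(\hat E)\le\nu_t$.

For item 2, put $\xi=S_t\nu_t/(20\rho)$. By \eqref{weak} and Lemma~\ref{lm:slater}, $\phi(\hat x)-\tr\hat E\le\Lambda\nu_t$. So \eqref{key} gives $W_j\le4\rho V+40\rho\Lambda\xi$. By the definition of $\nu_t$,
$$
\xi\le\ln\big(6L(1+10\Lambda\xi/V)\big)\le\ln\big(6L(1+10\Lambda/V)\big)+\ln\max\{1,\xi\}.
$$
The last term is at most $3\xi/8$. Hence $\xi\le\frac85\ln(6L(1+10\Lambda/V))$, and item 2 follows.

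Finally, $\tilde E$ is feasible by Lemma~\ref{lm:slater}. By \eqref{weak}, the gap in item 3 is nonnegative and equals $\tr\tilde E-\phi(\hat x)\le\tr\hat E-\phi(\hat x)+\Lambda\nu_t$. Items 1 and 2 and the inequality $16\le4\ln66$ finish the proof.
\end{proof}

The next theorem allows $r=0$ and needs no Slater point.

\begin{theorem}\label{thm:eps}
Let $r\ge0$ and $0<\eps\le1$. Suppose we know $v>0$ with $mv\le F^*$ and $v\le\min_i\rho_u^{(i)}$. Then an $\eps$-solution of \eqref{P} can be computed in
$$
\mathcal O\left(\sqrt{\frac{\rho}{\eps\,(r+\eps v/k)}\,\ln\Big(2L+\frac{L\tr\bar E}{(s+\eps)\,mv}\Big)}\right)
$$
iterations. Here $\bar E$ is any design with margin $s\ge0$; it need not be known.
\end{theorem}
\begin{proof}
Put $\theta=\eps/8$ and $V=mv$. We run the algorithm on the problem with
$$
r'=\max\{r,\theta v/k\},\qquad \gamma'=\gamma(1+\theta)^2/(1-\theta)
$$
in place of $r$ and $\gamma$. Its design set $Q'$ is contained in $Q$. For $E\in Q$ define
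$$
E_i'=(1-\theta)E_i+\frac\theta k\max\{v,\tr E_i\}\,I .
$$
Then $E_i'\succeq r'I$ and $\tr E_i\le\tr E_i'\le\rho_u^{(i)}$, so $E'\in Q'$. Also $\tr E'\le\tr E+\theta V$ and $c_j(E')\le c_j(E)/(1-\theta)$. Hence the new optimal value is at most $F^*+\theta V$. Moreover $\bar E'$ has margin $s+\theta$ in the new problem, with $\Lambda'\le V+\tr\bar E/(s+\theta)$.

Stop as soon as $16\rho/(r't^2)\le\theta$ and $\nu_t\le\theta$. Since $r'\ge(r+\eps v/k)/9$, item 2 of Theorem~\ref{thm:gap} shows that this happens within the stated number of iterations. By item 1,
$$
\tr\hat E\le F^*+2\theta V\le(1+\eps)F^*,\qquad c_j(\hat E)\le\gamma\frac{(1+\theta)^4}{1-\theta}\le(1+8\theta)\gamma .
$$
The last inequality holds at $\theta=0$ and $\theta=1/8$, and in between by convexity.
\end{proof}

\subsection{Computational Cost of Each Iteration}\label{SS:cost}

\begin{enumerate}
\item \textit{Cost of Steps 1 and 3.}
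Let $n=\lceil\kappa\rceil$. Let $C_n$ be the Chebyshev polynomial of degree $n$ for $[\underline\lambda,\overline\lambda]$, scaled so that $C_n(0)=1$. On this interval, the classical estimate gives
$$
|C_n|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^n\le2\exp(-2)<\frac13 .
$$
Therefore $H=\frac34K^{-1}(I-C_n(K))$ satisfies \eqref{H}. It is a polynomial in $K$ of degree $n-1$, so applying it takes $2(n-1)$ passes. An iteration applies $H$ twice and makes four more passes, one of which forms the vectors $Bu_j$. The total is $4\lceil\kappa\rceil$ passes.

\item \textit{Cost of Step 2.}
This step makes no pass. As in \cite{KNX}, we charge $\mathcal O(k^3)$ flops for a $k\times k$ eigenvalue decomposition. By Lemma~\ref{lm:sub}, one evaluation of $E(\mu)$ and \eqref{defs} takes $\mathcal O(m(k^3+Ln_gk^2))$ flops, and the elements can be treated in parallel. By Proposition~\ref{prop:mu}, Step 2 needs $\mathcal O\big(L^2\ln(2tL(1+m\rho/V))\big)$ evaluations, with $\mathcal O(L^2)$ further flops each.
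\end{enumerate}

For fixed $k$, $n_g$ and $L$, the storage is linear in $m+N$. Any other $H$ satisfying \eqref{H} may be used, for example multigrid cycles for the homogeneous material. Whenever $B$, $B^T$ and $H$ can be applied in $\mathcal O(m)$ flops, the total work is $m$ times the iteration bound of Theorem~\ref{thm:eps}, up to the logarithm in item 2.

\begin{remark}\rm
After $T$ passes, the gap in Theorem~\ref{thm:gap} is $\mathcal O(\kappa^2\Lambda\rho\ln(2L)/(rT^2))$. The condition number also enters \eqref{old}, through $\eta$. Taking $x_j$ parallel to $A(E)^{-1}f_j$ shows that the restricted problem charges at least $2\eta\sqrt{\gamma r\lambda_{\min}(K)}\,\viol(E)$ for infeasibility. In view of Lemma~\ref{lm:slater}, the natural a priori radius is $\eta=\Lambda/\sqrt{\gamma r\lambda_{\min}(K)}$. With this radius and exact spectral bounds, expression \eqref{old} is at least of order $\sqrt m\,L\kappa\Lambda(\rho-kr)/(r\sqrt T)$.
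\end{remark}

\section{Lower Complexity Bound}\label{S:low}

We consider deterministic methods that know all data except $B$ and learn about $B$ only through passes. All other computation is free. The method of \cite{KNX} and ours are of this kind. The auxiliary notation of this section is independent of that of the algorithm.

The proof hides a chain of vectors from the method, as in \cite{Nem92,OX}. The set $Q$ is not invariant under rotations that mix the elements, so the hidden vectors must have uniformly small entries. The following standard fact supplies them.

\begin{lemma}\label{lm:flat}
A subspace of $\R^d$ of codimension at most $d/2$ contains a unit vector whose entries are at most $\sqrt{2/d}$ in absolute value.
\end{lemma}
\begin{proof}
A vertex of the intersection of the subspace with $[-1,1]^d$ has at least $d/2$ entries equal to $\pm1$. Normalize it.
\end{proof}

\begin{theorem}\label{thm:low}
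Let $k,n_g,L\ge1$, $\kappa\ge3$, $v>0$, $0\le kr\le v\le\rho/8$ and $0<\eps\le1/512$. Let $T$ be a positive integer with
\begin{equation}\label{T}
T\le\frac\kappa{340}\sqrt{\frac\rho{\eps\,(r+\eps v)}} .
\end{equation}
For every deterministic method making at most $T$ passes, there is an instance of \eqref{P} on which its output is not an $\eps$-solution. In this instance $\rho_l^{(i)}=0$, $\rho_u^{(i)}=\rho$, the singular values of $B$ lie in $[3/\kappa,3]$, $mv\le F^*\le4mv$, and there is a Slater point with $\Lambda\le20mv$. The method may be given $F^*$ and this Slater point.
\end{theorem}
\begin{proof}
\textit{The instances.} Put
$$
n=2T,\quad d=2LT+4,\quad \alpha=\rho/4,\quad p=\lfloor\alpha/v\rfloor-1,\quad \beta=\alpha\sqrt{d/8},\quad \gamma=\alpha nd .
$$
Since $\alpha/v\ge2$, we have $p\ge\max\{1,\rho/(12v)\}$. Take $n$ \textit{stiff} groups of $d$ elements and $n$ \textit{soft} groups of $pd$ elements. Then $m=nd(p+1)$ and $mv\le\gamma\le2mv$.

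For $l=1,\dots,n$, let $g_l\in\R^{nd}$ and $h_l\in\R^{npd}$ be unit vectors supported on the $l$th stiff and the $l$th soft group, respectively, with
\begin{equation}\label{flat}
\la g_l,\mathbf 1\ra=0,\qquad \|g_l\|_\infty\le\sqrt{2/d},\qquad \|h_l\|_\infty\le\sqrt{2/(pd)} .
\end{equation}
Here $\mathbf 1\in\R^{nd}$ is the vector of ones. Put $h_{n+1}=0$. In element $i$, only the first row of $B_{i,1}$ will be nonzero, and we suppress the zero rows. For $(u_0,u)\in\R\times\R^{npd}$, define the strains of the stiff and the soft elements by
$$
B(u_0,u)=\Big(\frac{u_0}{\sqrt{nd}}\mathbf 1+\sum_{l=1}^n\la h_l-h_{l+1},u\ra g_l,\ \ \frac3\kappa u\Big).
$$
The squared norm of this vector is $u_0^2+\sum_l\la h_l-h_{l+1},u\ra^2+9\|u\|^2/\kappa^2$. So the singular values lie in $[3/\kappa,3]$. All loads are equal to $f=(\alpha\sqrt{nd},\beta h_1)$, and $c$ denotes the common compliance.

\textit{Two designs.} The vector $a^*=\alpha\mathbf 1+\beta\sum_lg_l$ has entries in $[\alpha/2,3\alpha/2]$ with sum $\gamma$, and $B^T(a^*,0)=f$. Consider a design equal to $\diag(a_i,r,\dots,r)$ on the stiff elements, with $a_i>0$, and to $rI$ on the soft ones. Completing squares shows that its compliance is at most $\sum_i(a_i^*)^2/a_i$. Its cost is $\sum_ia_i+R$, where $R=r(km-nd)\le\gamma$.

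The choice $a=a^*$ gives a feasible design of cost $\gamma+R$. The choice $a=3\alpha\mathbf 1$ gives a Slater point with margin $\sqrt2-1$ and cost at most $4\gamma$. Hence $\Lambda\le10\gamma\le20mv$.

\textit{A test displacement.} Now let $E\in Q$ be arbitrary. Put $a_i=(E_i)_{11}\le\rho$ on the stiff elements and $a_i'=(E_i)_{11}-r\ge0$ on the soft ones. Then $\tr E\ge\sum_ia_i+\sum_ia_i'+R$. For a number $y\ge0$ with
\begin{equation}\label{ycond}
18y^2\le\kappa^2pd,
\end{equation}
take
$$
u_0=\sqrt{nd},\qquad u=y\sum_{l=1}^n\min\Big\{1,\frac{n+1-l}T\Big\}h_l .
$$
The inner product of $(u_0,u)$ with $f$ is $\gamma+\beta y$. The stiff strains are $\mathbf 1+(y/T)\sum_{l>T}g_l$. Their contribution to $\|(u_0,u)\|^2_{A(E)}$ is at most
$$
\sum_ia_i+\frac{2y}T\sum_{l>T}\la a,g_l\ra+\frac{\rho y^2}T .
$$
By \eqref{flat} and \eqref{ycond}, the soft strains are at most $1$ in absolute value. They contribute at most $\sum_ia_i'+9rny^2/\kappa^2$. Therefore
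\begin{equation}\label{lowkey}
c(E)+\tr E\ge2\gamma+R+2\beta y-\frac{2y}T\sum_{l>T}\la a,g_l\ra-\frac{\rho y^2}T-\frac{9rny^2}{\kappa^2}.
\end{equation}
With $y=0$ this shows $F^*=\gamma+R$. This value lies in $[mv,4mv]$ and does not depend on the vectors $g_l,h_l$.

\textit{The adversary.} Fix $h_1$, and thus $f$, in advance. We may assume that the method makes exactly $T$ passes. When it submits pass $l$, we choose $g_l$ and $h_{l+1}$. Every newly chosen $g$ is taken orthogonal to the stiff parts of all vectors submitted to $B^T$ so far. Every newly chosen $h$ is taken orthogonal to the $u$-parts of all vectors submitted to $B$ so far. This includes the current pass. Under this rule, the answers to pass $l$ depend only on $g_1,\dots,g_l$ and $h_1,\dots,h_l$, so they are consistent with the final matrix.

Let $E$ be the output; we may assume $E\in Q$. Choose the remaining vectors by the same rule, and also require $\la a,g_l\ra=0$ for $l>T$. Each vector is subject to at most $LT+2=d/2$ linear equations. By Lemma~\ref{lm:flat}, all choices can be made in accordance with \eqref{flat}.

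Take $y=4\eps\gamma/\beta$, so that $y^2=128\eps^2n^2d=512\eps^2n\gamma/\rho$. By \eqref{T}, $n^2\eps(r+\eps v)\le\kappa^2\rho/28900$. Hence
$$
18y^2\le\frac{2304}{28900}\,\frac{\kappa^2\rho d}v\le\kappa^2pd,\qquad
\frac{\rho y^2}T=1024\eps^2\gamma\le2\eps\gamma,\qquad
\frac{9rny^2}{\kappa^2}\le\frac{4608}{28900}\eps\gamma\le\eps\gamma .
$$
Thus \eqref{ycond} holds, and \eqref{lowkey} gives $c(E)+\tr E\ge\gamma+F^*+5\eps\gamma$. Since $F^*\le2\gamma$, an $\eps$-solution would satisfy $c(E)+\tr E\le\gamma+F^*+3\eps\gamma$.
\end{proof}

On the class of instances described in Theorem~\ref{thm:low}, the method of Theorem~\ref{thm:eps} uses at most $\mathcal O(\sqrt{k\ln(2L)})$ times the number of passes in \eqref{T}. Since $k\le6$ in elasticity, it is optimal up to a constant for any fixed number of loads. In particular, as $\eps\to0$ with the dimension unrestricted, the complexity is of order $\eps^{-1/2}$ for $r>0$ and of order $\eps^{-1}$ for $r=0$.

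\section*{Appendix: Updating the Multipliers}

We carry out Step 2 by cutting planes in the space of multipliers, as is done in \cite{Xu} for problems with few constraints. We use the standard fact that a central-cut step of the ellipsoid method in $\R^L$ takes $\mathcal O(L^2)$ flops and multiplies the volume by at most $\exp(-1/(2L+2))$. For $L=1$ the method is bisection.

\begin{proposition}\label{prop:mu}
Suppose iterations $1,\dots,t-1$ have been completed. Then \eqref{test} has a solution. The ellipsoid method finds one in $\mathcal O(L^2\ln R_t)$ steps, where $R_t=2tL(1+m\rho/V)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lm:cone} for the completed iterations, $\|z_j\|<1$ and $\omega_j\ge W_j-\|X_j\|\ge W_0/t^2$. Put $\alpha_j=(1-\delta_t/2)\omega_j/2$ and
$$
h(\mu)=\tau\tr E(\mu)+\sum_j\big[\mu_j(\pi_j-5)+\alpha_j\ln\mu_j\big],\qquad g_j(\mu)=\alpha_j-\mu_j(5-\pi_j).
$$
Condition \eqref{test} says that $|g_j(\mu)|\le\delta_t\omega_j/4$ for all $j$. By \eqref{sub} and \eqref{ident}, $h$ is a minimum over $Q$ of concave functions of $\mu$. So $h$ is concave, and $(g_j(\mu)/\mu_j)_j$ is a supergradient.

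\textit{A local estimate.} Let $\mu_j'=(1+\xi_j)\mu_j$ with $|\xi_j|\le1/2$. For $E\in Q$ and $D=E+(\tau-r)I$,
$$
(1+\xi_j)\la D^{-1}q_j,q_j\ra\ge2\sqrt{1+\xi_j}\,\la q_j,e_j\ra-\la De_j,e_j\ra ,
$$
where $e_j$ is taken at $\mu$. By \eqref{opt}, the value of \eqref{sub} at $\mu'$ is therefore at least
$$
\tr E(\mu)+\sum_j\mu_j\big(2\sqrt{1+\xi_j}-1\big)\la q_j,e_j\ra .
$$
Now $2\sqrt{1+\xi}-1\ge1+\xi-\xi^2$ and $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. Also $0\le\tau\la q_j,e_j\ra\le\|q_j\|^2$. It follows that
\begin{equation}\label{local}
h(\mu')\ge h(\mu)+\sum_j\big[\xi_jg_j(\mu)-\xi_j^2(\mu_j\|q_j\|^2+\omega_j)\big].
\end{equation}

\textit{Existence.} Apply Lemma~\ref{lm:step} with an optimal $E$ and $y_j=A(E)^{-1}f_j$. Since $\|z_j-p_j\|\le3/2$,
\begin{equation}\label{coer}
\tau\tr E(\mu)+\sum_j\mu_j(\pi_j-9/4)\le\tau F^*\le\tau m\rho .
\end{equation}
So $h(\mu)\le\tau m\rho+\sum_j(\alpha_j\ln\mu_j-2\mu_j)$, and $h$ has a maximizer $\mu^*\in(0,\infty)^L$. By \eqref{local}, $g(\mu^*)=0$, so $\mu^*$ satisfies \eqref{test}. Combining $g(\mu^*)=0$ with $\pi_j\ge b_j$ and with \eqref{coer}, we get
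$$
\frac{\alpha_j}{5+|b_j|}\le\mu_j^*\le\frac{\bar\mu}2,\qquad\text{where }\ \bar\mu=\tau m\rho+\sum_j\omega_j .
$$

\textit{The number of cuts.} Put
$$
C=\max_j(\bar\mu\|q_j\|^2+\omega_j),\qquad \zeta=\frac{\delta_t}4\min_j\omega_j,\qquad \xi_0=\frac\zeta{3C\sqrt L}.
$$
Suppose $\mu\in(0,\bar\mu]^L$ violates \eqref{test}. Applying \eqref{local} with a single nonzero entry $\xi_j=\pm\zeta/(2C)$ gives $h(\mu)\le h(\mu^*)-\zeta^2/(4C)$. On the other hand, \eqref{local} at $\mu^*$ gives $h\ge h(\mu^*)-\zeta^2/(9C)$ on the box
$$
\Pi=\prod_j\big[\mu_j^*,(1+\xi_0)\mu_j^*\big]\subset(0,\bar\mu]^L .
$$
So the supergradient cut at $\mu$ keeps all of $\Pi$.

Start with the ball circumscribed about $[0,\bar\mu]^L$. At a centre outside $(0,\bar\mu]^L$, cut along a violated coordinate. At any other centre, stop if \eqref{test} holds, and use the supergradient cut if not. Every ellipsoid contains $\Pi$. Comparing volumes, the number of cuts is at most
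\begin{equation}\label{cuts}
2L(L+1)\ln\frac{\sqrt L\,\bar\mu}{\xi_0\min_j\mu_j^*}.
\end{equation}

\textit{The size of the logarithm.} Call a quantity \textit{moderate} if it is at most a fixed power of $R_t$. We have $\tau\le\rho t$ and $S_t\le\rho t^2$. Inequality \eqref{key} for the completed iterations gives
$$
W_0/t^2\le\omega_j\le W_j\le4\rho V+2S_{t-1}m\rho .
$$
So $W_j/W_0$, $W_0/\omega_j$ and $\bar\mu/W_0$ are moderate. Lemma~\ref{lm:disp} with $y=0$ and Lemma~\ref{lm:cone} give
$$
\tau_{t-1}^2\|w_j\|_M^2\le t^2/4+10\ln(\sqrt2\,W_j/W_0).
$$
Since $\tau\le\frac43\tau_{t-1}$, the quantity $\tau\|w_j\|_M$ is moderate. Feasibility of \eqref{P} and $A(E)\preceq\rho K$ imply $\|f_j\|_H^2\le\rho\gamma=1/4$. By Step 1, $U_j=\tau\|u_j\|_M$ is at most $2\tau\|w_j\|_M+3/2$, so it is moderate. Finally,
$$
\|q_j\|\le1+U_j,\qquad |b_j|\le3U_j+2U_j^2+t/4 .
$$
Hence $1/\xi_0$ and $\bar\mu/\mu_j^*$ are moderate, and \eqref{cuts} is $\mathcal O(L^2\ln R_t)$.
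\end{proof}

\begin{thebibliography}{99}
\bibitem{Xu} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. \emph{SIAM J. Optim.}, 32, 2022.
\end{thebibliography}

\end{document}
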